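# The Query Complexity of Hierarchy Construction from Noisy Similarities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many triplet queries are needed to recover a hierarchy on $n$ records when noisy pairwise similarities are free. In the model of Galhotra, Firmani, Saha and Srivastava, nodes have at most $\alpha$ children, similarities are Gaussian with variance $\sigma^2$, and their means grow by at least $\mu$ per level. We determine the query complexity at every noise level. There is a threshold at $\mu/\sigma=\sqrt{2\ln n}$, or $\sqrt{\ln n}$ for binary hierarchies. Up to the threshold, the complexity is $\Theta(n\alpha(1+\log_\alpha^+\min\{n,\sigma/\mu\}))$. Beyond it, we determine the complexity within a factor $n^{o(1)}$. In particular, bounded-degree hierarchies need only $O(n)$ queries at any constant noise level, where the best earlier bound was $O(n\log n)$.

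## 1 INTRODUCTION

Suppose that a supplier wants to arrange a catalog of spare parts into a taxonomy. An expert who is shown a hex bolt, a carriage bolt and a gasket can tell that the gasket is the odd one out. Such answers are reliable but expensive. Similarity scores computed from the descriptions are free, but they sometimes put a bolt closer to a gasket than to another bolt. We ask how many questions these scores can save.

**Related problems.** Without similarities, the deterministic query complexity is $\Theta(n\alpha\log_\alpha n)$ [3]. With similarities, flat clustering is understood up to a logarithmic factor [6]. Galhotra et al. [1] introduced the hierarchical problem with similarities, and their Theorem 7.3 gives upper bounds in three noise regimes.

**Limitations of existing bounds.** At constant noise, the analysis of [1] relies only on branches with $\Omega(\log n)$ records. For binary hierarchies it gives $O(n\log n)$ queries, which is also achievable with no similarities at all. Moreover, its lower bound concerns algorithms that never err, and does not depend on the noise.

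**Our contributions.** Theorem 6.6 gives matching bounds in all three regimes.

| Noise | Earlier bound | This paper |
|---|---|---|
| $\sigma^2<\mu^2/(10\log n)$ | $O(n\min\{\alpha,\log n\})$ [1] | $O(n^{0.48})$, and the exact exponent |
| $\sigma^2/\mu^2$ a constant below $1/10$ | $O(n\log n)$, stated in [1] | $\Theta(n\alpha)$ |
| $\sigma^2\ge\mu^2/10$ | $O(n\alpha\log n)$ [1], $O(n\alpha\log_\alpha n)$ [3] | $\Theta(n\alpha(1+\log_\alpha^+\min\{n,\sigma/\mu\}))$ |

Theorem 7.3 of [1] prints $\mu$ in these conditions, while its Lemma 7.2 uses the scale-invariant $\mu^2$. The two readings agree for $\mu=1$.

The second row is both an improvement and a correction. For bounded degree it removes the logarithm. For $\alpha\gg\log n$ it shows that no algorithm attains $O(n\log n)$ in the model of [1, Definition 7.1].

Our main algorithm is deterministic, always correct, and needs none of the model parameters. At constant noise it is optimal on every individual hierarchy, up to a constant factor, among algorithms that never err. It also handles non-Gaussian noise, corrupted records and large entities.

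**Outline.** Section 2 defines the problem and Section 3 explains the approach. Sections 4 and 5 give the algorithms, and Section 6 states their guarantees and the lower bounds. Section 7 discusses related work. Appendix A contains the proofs.

## 2 PROBLEM DEFINITION

The hierarchy $H^*$ is a rooted tree whose leaves are the $n$ records. An internal node $u$ has $d_u$ children, where $2\le d_u\le\alpha\le n$. We identify a node with the set of records below it. We write $x_+=\max\{x,0\}$ and $\log^+x=(\log x)_+$, and $\bar\Phi$ denotes the standard normal upper tail. Entity labels are treated in Section 6.2.

*Definition 2.1 (Triplet Oracle).* The query $q(a,b,c)$ returns $c$ if the lowest common ancestor $\mathrm{lca}(a,b)$ is strictly below $\mathrm{lca}(a,c)$, and symmetrically for $a$ and $b$. It returns $\phi$ if the three lca's coincide.

*Definition 2.2 (Processing Error [1]).* The similarities $s(a,b)$ of unordered pairs are independent. If $\mathrm{lca}(a,b)$ has depth $d$, then $s(a,b)\sim N(\mu_d,\sigma^2)$. The means are unknown and satisfy $\mu_{d+1}-\mu_d\ge\mu>0$. We put $\rho=\mu/\sigma$.

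Our main algorithm needs only a weaker assumption.

*Definition 2.3 (Advantage).* The similarities have advantage $\gamma\in(0,1/2]$ if they are independent, the law of $s(a,b)$ depends only on the depth of $\mathrm{lca}(a,b)$, and
$$\Pr[X>X']+\tfrac12\Pr[X=X']\ge\tfrac12+\gamma$$
for independent samples $X$ from a deeper level and $X'$ from a shallower one.

Processing error has advantage $\frac12-\bar\Phi(\rho/\sqrt2)\ge\min\{\rho,1\}/4$.

**Problem 1.** *Determine $Q(n,\alpha,\rho)$, the least query budget with which some randomized algorithm recovers $H^*$ with probability at least $1/2$, for every hierarchy and all means allowed by Definition 2.2. The algorithm knows $n,\alpha,\mu,\sigma$ and sees all similarities.*

By Markov's inequality, a lower bound on $Q$ also bounds the expected cost of algorithms that succeed with probability $2/3$, up to a factor 6. Throughout, $n$ is sufficiently large.

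## 3 OVERVIEW

**Insertion.** Our main algorithm, `TourInsert`, adds records one at a time, as in [1–4]. It maintains the restriction $T$ of $H^*$ to the inserted records, with one-child nodes suppressed. A new record $v$ changes $T$ in one of two ways:

- *child mode:* $v$ becomes a child of an internal node $t$;
- *sibling mode:* a new node is created, with children $t$ and $v$.

In both cases we call $t$ the *target*.

**Prior construction.** At constant noise the similarities cannot identify $t$ with high probability. We therefore use them only to rank the candidates, by playing a match between every two nodes of $T$. We weight the nodes so that the expected weight of those that beat $t$ is bounded independently of $n$ and $\alpha$. The results define a prior, which guides a weighted binary search.

**Low noise.** Beyond the threshold, most of the hierarchy need not be verified. A second algorithm, `Screen`, finds all nodes above a constant size without queries. It then asks only about local decisions whose similarities are ambiguous.

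## 4 PRIOR CONSTRUCTION

Fix $T$ and $v$. In the description and analysis of an insertion, sizes, depths and the number of children $\deg(u)$ refer to $T$. Arbitrary choices follow a fixed rule that depends only on $T$.

For records $a,b$ of $T$, let $\chi(a,b)$ be $1$, $\frac12$ or $0$ according as $s(v,a)$ is greater than, equal to or less than $s(v,b)$. For a node $x$, let $\ell_x(a)$ be the depth of $\mathrm{lca}(x,a)$.

**Matches.** Let $x\ne y$ be nodes and let $z=\mathrm{lca}(x,y)$. Assign each record of $z$ to its nearest node on the path from $x$ to $y$. This partitions $z$ into *groups*, at least two of which are nonempty. Define
$$\delta(x,y)=|z|-(\text{size of a largest group})\ \ge 1 .$$

The groups are the level sets of $h=\ell_x-\ell_y$ on $z$. Choose a maximal family of disjoint pairs $(a,b)$ of records of $z$ with $h(a)>h(b)$. The uncovered records lie in a single group, so there are at least $\delta(x,y)/2$ pairs.

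For each pair, let $e_x=\operatorname{sgn}(\ell_x(a)-\ell_x(b))$ and define $e_y$ likewise. At *scale* $g>0$, compute
$$\sum_{(a,b)}\Big(\chi(a,b)-\tfrac12-\tfrac g2(e_x+e_y)\Big).\tag{1}$$
Node $x$ wins if (1) is positive and $y$ wins if it is negative. Ties are broken arbitrarily. Each unordered pair of nodes plays once per scale.

**Weights.** A node with many small children creates many candidates that are hard to tell apart. We discount them by setting
$$w(y)=\min\Big\{1,\ \min_{(u,c)}\frac{|c|}{\deg(u)}\Big\},$$
where $(u,c)$ ranges over the parent–child edges from the root to $y$. The unnormalized prior $\pi$ is given by
$$\mathrm{loss}_g(y)=1+\sum_{x\text{ beats }y\text{ at scale }g}w(x),\qquad
\pi(y)=\frac1{2n}+w(y)\sum_{k=1}^{\lceil\log_2n\rceil}\frac{2^{-k}}{\mathrm{loss}_{2^{-k}}(y)^2}.$$
Computing $\pi$ takes polynomial time and no queries.

## 5 ORACLE STRATEGIES

### 5.1 Auxiliary Methods

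**Test.** For a child $c$ of $u$, `Test`$(c)$ asks $q(v,a,b)$ with $a\in c$ and $b\in u\setminus c$. The answer is $b$ exactly when $t$ lies in the subtree of $c$. In that case the test *succeeds*.

**Probe.** `Probe`$(u)$ locates $t$ relative to $u$.

1. If $u$ is not the root and `Test`$(u)$ fails, report that $t$ is outside the subtree of $u$.
2. If $u$ is a leaf, report $t=u$ in sibling mode.
3. Test the children of $u$ in turn. If the first answer is $v$, report $t=u$ in sibling mode. If a test succeeds, report that child. If all tests fail, report $t=u$ in child mode.

**Score order.** Designate a largest child of $u$. Every other child $c$ has $|c|\le|u|/2$, so we can pair its records $a$ with distinct records $b\in u\setminus c$. Let
$$Z_c=|c|^{-1/2}\sum_{(a,b)}\big(\chi(a,b)-\tfrac12\big).$$
The *score order* lists the designated child first and the others by decreasing $Z_c$.

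### 5.2 The `TourInsert` algorithm

**Algorithm 1** `TourInsert`. Start with one record and process each further record $v$ as follows.

1. Compute $\pi$, and let $S$ be the set of all nodes of $T$.
2. Choose a centroid $u\in S$, so that each component of $S-u$ has $\pi$-mass at most $\pi(S)/2$.
3. Run `Probe`$(u)$, taking children alternately from the score order and the *mass order*. The mass order sorts children by decreasing $\pi$-mass of the part of $S$ in their subtrees.
4. If $t=u$, insert $v$. Otherwise replace $S$ by the component containing $t$ and return to step 2.

The set $S$ is always connected and contains $t$. The algorithm is therefore correct for arbitrary similarities.

### 5.3 The `Screen` algorithm

`Screen` knows $\alpha,\mu,\sigma$ and has a parameter $\varepsilon\in(0,1/6]$. Rescale so that $\sigma=1$, and put
$$\eta=\varepsilon\sqrt{\ln n},\qquad L=\lceil400/\varepsilon^2\rceil,\qquad A=\sqrt{2\ln n},\qquad B=\sqrt{2\ln(n\alpha)}.$$
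A node is *big* if it has at least $L$ records. Arbitrary choices follow a fixed order of the records. The algorithm aborts if its decisions do not form a hierarchy.

**Big nodes.** Starting from the root, process each big node $u$ as follows.

1. For each $v\in u$, take the $\lceil|u|/4\rceil$-th smallest value of $s(v,a)$ over $a\in u\setminus\{v\}$. Let $m_u$ be the least of these values.
2. Call $a,b\in u$ *adjacent* if $a=b$ or $s(a,b)>m_u+\rho/2$.
3. Call $C\subseteq u$ *stable* if $|C|\ge L$, each record of $C$ is adjacent to at least $0.9|C|$ records of $C$, and each record of $u\setminus C$ is adjacent to at most $0.1|C|$ of them.
4. For each $L$-subset $P$ of $u$, form the set of records of $u$ adjacent to more than half of $P$. If this set is stable, accept it as a big child of $u$.

**Remaining nodes, $\alpha\ge3$.** Process the depths $d$ in increasing order, beginning with an estimate $\hat\mu_d$.

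- If depth $d$ has a big node $u$, set $\hat\mu_d=m_u$.
- Otherwise, split the first $L$ internal nodes of that depth by querying all their triplets. If more remain, take one pair with lca equal to each of these $L$ nodes, and let $\hat\mu_d$ be the average similarity of these pairs.

In every other internal node $u$ of depth $d$, call a record *loose* if it is in no big child. For each pair $a,b$ of loose records of $u$, apply the first rule that fits.

1. If $s(a,b)>\hat\mu_d+B+2\eta$, put $a,b$ in the same child.
2. If $s(a,b)<\hat\mu_d+\rho-A-2\eta$, put them in different children.
3. Ask $q(a,b,c)$ for $L$ other records $c\in u$, or for all of them if there are fewer. Put $a,b$ in the same child exactly when some answer is $c$.

Rule 3 is always right, because the child containing $a$ has fewer than $L$ records.

**Remaining nodes, $\alpha=2$.** If a node has a big child, its other child is the complement. It remains to resolve disjoint known nodes with fewer than $2L$ records each. For a triplet inside one of them, call the answer $c$ *plausible* if
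$$s(a,b)-\max\{s(a,c),s(b,c)\}\ge\rho-\sqrt2\,(A+\eta).$$
If exactly one answer is plausible, adopt it. Otherwise query the triplet. These answers determine the remaining subtrees.

## 6 THEORETICAL ANALYSIS

Let $\kappa=\sqrt2$ if $\alpha=2$ and $\kappa=1$ otherwise. We measure the distance from the threshold by
$$\Delta=\kappa\rho-\sqrt{2\ln n}.$$

### 6.1 Query Complexity

**Prior construction.** For one insertion, let $\Lambda=\log_2\big(\sum_y\pi(y)/\pi(t)\big)$.

**Lemma 6.1.** *We always have $\Lambda\le\log_2(10n)$. Under advantage $\gamma$,*
$$\mathbb E\Lambda\le\log_2(1/w(t))+O(\log(1/\gamma)).$$

This lemma yields the guarantee for the main algorithm.

**Theorem 6.2.** *For any insertion order and any similarities, `TourInsert` recovers $H^*$ with $O(n\alpha\log_\alpha n)$ queries. Under advantage $\gamma$,*

- *each insertion takes $O(\alpha(1+\log_\alpha(1/\gamma)))$ queries in expectation, and*
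- *the whole run takes $O(n\log(1/\gamma)+\gamma^{-2}\sum_ud_u^2)$ queries in expectation.*

For constant $\gamma$ the last bound is $O(\sum_ud_u^2)$. An algorithm that never errs needs this many queries on every hierarchy (see [1, Lemma C.12] and Appendix A.5).

**Theorem 6.3.** *Fix $\varepsilon\in(0,1/6]$ and suppose $\Delta>0$. With probability $1-o(1)$, `Screen` recovers $H^*$ using at most $n^{10\varepsilon}(1+n\alpha e^{-\Delta^2/2})$ queries and $n^{O(1/\varepsilon^2)}$ time.*

**Hardness.** The next two bounds hold even when the means $\mu_d=d\mu$ are known.

**Lemma 6.4.** $1+Q(n,\alpha,\rho)\ge\frac1{480}\,n\alpha\,\bar\Phi\big((\Delta+1)_+\big)$.

**Lemma 6.5.** *If $h\ge4$ is an integer and $\alpha^h\le\min\{n,\rho^{-1/3}\}$, then $Q(n,\alpha,\rho)\ge n\alpha(h-1)/800$.*

Combining these results solves Problem 1.

**Theorem 6.6 (Main theorem).** *Uniformly over $2\le\alpha\le n$ and $\rho=\mu/\sigma>0$:*

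- *if $\Delta\le0$, then* $\;Q(n,\alpha,\rho)=\Theta\Big(n\alpha\big(1+\log^+_\alpha\min\{n,\sigma/\mu\}\big)\Big)$;
- *if $\Delta>0$, then* $\;1+Q(n,\alpha,\rho)=n^{\pm o(1)}\big(1+n\alpha\,e^{-\Delta^2/2}\big)$.

*Proof.* Let $\Delta\le0$. For the upper bound, apply Theorem 6.2 with $\gamma=\min\{\rho,1\}/4$ and stop at twice the bound on the expected cost. Lemma 6.4 gives $Q=\Omega(n\alpha)$. Now put $h=\lfloor\log^+_\alpha\min\{n,\rho^{-1/3}\}\rfloor$, so that $\log^+_\alpha\min\{n,1/\rho\}<3(h+1)$. If $h<4$, then $\Omega(n\alpha)$ is the required bound. Otherwise use Lemma 6.5.

Let $\Delta>0$. The upper bound is Theorem 6.3, since $\varepsilon$ is arbitrary. The lower bound is trivial if $n\alpha e^{-\Delta^2/2}<1$. Otherwise $\Delta\le2\sqrt{\ln n}$, so $\bar\Phi(\Delta+1)\ge e^{-\Delta^2/2-O(\sqrt{\ln n})}$ and Lemma 6.4 applies. □

If $\rho^2>10\ln n$, then $\Delta^2/2>(\sqrt5-1)^2\ln n>1.527\ln n$. Since $n\alpha\le n^2$, this gives the bound $O(n^{0.48})$ in Section 1.

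### 6.2 Extensions

**Data error.** Suppose each record is *corrupted* with probability $p$, independently of other records and of the similarities. An adversary then rewrites all similarities that involve a corrupted record.

**Theorem 6.7.** *If the original similarities have advantage $\gamma$ and $p\le\gamma/16$, then `TourInsert` uses $O\big(n\alpha(1+\log_\alpha(1/\gamma)+p\log_\alpha n)\big)$ queries in expectation.*

For constant $\alpha$ and $\gamma$, the cost is $O(n)$ for $p$ up to order $1/\log n$. Theorem 7.4 of [1] gives $O(n\log n)$ for $p=O(\log n/n)$.

**Entities.** In hierarchical entity resolution, internal nodes are labelled as types or entities, and the children of an entity are records. An equality query reveals whether two records belong to one entity. Singleton entities can be added at the end without queries.

**Theorem 6.8.** *With at most $n$ equality queries, Theorems 6.2 and 6.7 extend to recovering the labelled hierarchy. Here $\alpha\ge2$ need only bound the degrees of type nodes, and $\sum_ud_u^2$ runs only over type nodes.*

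## 7 RELATED WORK

**Hierarchy Construction.** The problem and the Gaussian model are from Galhotra et al. [1]. Insertion by separator search appears in [2–4]. Visiting larger branches first, which turns $\log n$ into $\log_\alpha n$, is used by Brodal et al. [3] and by Bastide and Groenland [5]. The latter also prove randomized $\Omega(n\alpha\log_\alpha n)$ bounds without side information. Claim 9 below adapts their reduction to yes/no questions.

**Clustering with side information.** For $k$ flat clusters, Mazumdar and Saha [6] give an always-correct algorithm using $O(n\log n+k^2\log n/\mathcal H^2)$ queries, where $\mathcal H$ is the Hellinger distance between the two similarity laws. Theorem 6.8 gives $O(n+k^2)$ at constant advantage, although their result does not assume an advantage. Hiding clusters that are too small to affect the similarities, as Lemma 6.5 does, is also the idea of their lower bound. Recovery of the large clusters of a planted hierarchy is studied in [11, 12]. Querying only ambiguous items below an exact recovery threshold was used for block models in [13]. The seed-and-vote step of `Screen` resembles Algorithm 3 of [1].

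**Selection and search.** Selecting a hypothesis by pairwise tests is classical [7, 8]. Searching a tree according to node weights is also well studied [9, 10]. Our additions are the matches and weights of Section 4, and the resulting bound that is independent of the size and shape of the tree.

## 8 CONCLUSION

We determined the query complexity of hierarchy construction under processing error. The bounds are tight within a constant factor up to the threshold and within $n^{o(1)}$ beyond it. Removing the latter factor remains open, as does the extension to an oracle that makes mistakes.

## A PROOFS

We use Hoeffding's inequality in the following form. A sum of $m$ independent variables, each with a range of length 1, deviates from its mean by at least $mx$ in a given direction with probability at most $e^{-2mx^2}$. We also use
$$\frac{e^{-x^2/2}}{3(1+x)}\le\bar\Phi(x)\le\frac12e^{-x^2/2}\qquad(x\ge0).$$

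### A.1 Prior Construction

`TourInsert` never errs, so $T$ and $t$ are determined by $H^*$ and the insertion order. In particular, they are independent of the similarities.

After the insertion, $\mathrm{lca}(v,a)$ is the parent of $v$ if $a\in t$, and is $\mathrm{lca}(t,a)$ otherwise. These nodes are ancestors of $v$ in $H^*$, in the same order. Hence
$$\mathbb E\chi(a,b)\ge\tfrac12+\gamma\ \text{ if }\ell_t(a)>\ell_t(b),\qquad \mathbb E\chi(a,b)=\tfrac12\ \text{ if }\ell_t(a)=\ell_t(b).\tag{2}$$
Also $\chi(b,a)=1-\chi(a,b)$, and comparisons on disjoint pairs are independent.

We first show that the target rarely loses to a distant node, and then that nearby nodes have little total weight.

**Claim 1.** *At a scale $g\le\gamma$, a node $y\ne t$ beats $t$ with probability at most $e^{-g^2\delta(t,y)/4}$.*

*Proof.* Swapping $x$ and $y$ and reversing all pairs negates (1), so we may assume $x=t$. On $z$ we have $\ell_x=\mathrm{depth}(z)+h_+$ and $\ell_y=\mathrm{depth}(z)+(-h)_+$. Thus $h(a)>h(b)$ implies $e_x\ge0\ge e_y$ and $e_x-e_y\ge1$. By (2), each term of (1) has mean at least
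$$ge_x-\tfrac g2(e_x+e_y)\ge g/2.$$
There are at least $\delta(t,y)/2$ independent terms, so Hoeffding's inequality gives the claim. □

**Claim 2.** *For every node $x$ and integer $r\ge1$, the nodes $y\ne x$ with $\delta(x,y)\le r$ have total weight at most $21r^4$.*

*Proof.* If $T$ has at most $r$ records, it has at most $2r$ nodes. Otherwise, define the *anchor* of $y$ as its lowest ancestor with more than $r$ records, allowing $y$ itself.

The nodes with anchor $p$ are $p$ and the nodes in the subtrees of its children of size at most $r$. Each such subtree has at most $2r$ nodes, each of weight at most $r/\deg(p)$. So the nodes with a given anchor weigh at most $1+2r^2\le3r^2$ in total.

It remains to count anchors. Let $\delta(x,y)\le r$ and $z=\mathrm{lca}(x,y)$. At most $r+1$ groups are nonempty, and every path node other than $z$ has a nonempty group. The path therefore has at most $r+2$ nodes, which leaves at most $r+2$ choices for $z$.

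If $|z|\le r$, then $y$ has the same anchor as $x$. Otherwise its anchor $p$ lies on the path from $z$ to $y$. Then $p$ is a union of groups and $|p|>r$, so $p$ contains a largest group and $|z\setminus p|\le r$.

For fixed $z$, any two nodes $p\subseteq z$ with $|p|>r\ge|z\setminus p|$ intersect. They therefore form a chain, with distinct sizes between $|z|-r$ and $|z|$. In total there are at most $1+(r+2)(r+1)\le7r^2$ anchors. □

**Claim 3.** $\sum_y\pi(y)\le5$.

*Proof.* Fix a scale, and let $W$ be the total weight of the nodes with loss at most $R$. Every match between two of these nodes has a loser, and $w\le1$. Summing over these nodes,
$$RW\ge\sum w(y)\,\mathrm{loss}(y)\ge W+\tfrac12\Big(W^2-\sum w(y)^2\Big)\ge W^2/2.$$
So $W\le2R$. Summing now over all nodes,
$$\sum_y\frac{w(y)}{\mathrm{loss}(y)^2}=\sum_yw(y)\int_{\mathrm{loss}(y)}^\infty\frac{2\,dR}{R^3}\le\int_1^\infty\frac{4\,dR}{R^2}=4.$$
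The coefficients $2^{-k}$ sum to at most 1, and so do the terms $1/(2n)$. □

*Proof of Lemma 6.1.* Claim 3 and $\pi(t)\ge1/(2n)$ give the first bound. It implies the second when $\gamma<1/n$.

Otherwise some scale $g=2^{-k}$ in the definition of $\pi$ lies in $(\gamma/2,\gamma]$. By Claims 1 and 2,
$$\mathbb E\,\mathrm{loss}_g(t)\le1+\sum_{r\ge1}21r^4e^{-g^2r/4}=O(g^{-10}).$$
Since $\pi(t)\ge g\,w(t)/\mathrm{loss}_g(t)^2$, Jensen's inequality finishes the proof. □

### A.2 Query Complexity

**Claim 4.** *An insertion uses at most $\alpha+1+3\alpha\Lambda/\log_2\alpha$ queries, and it has at most $\Lambda$ non-final probes.*

*Proof.* Consider a non-final probe. If it reports the $i$-th child in the mass order, put $j=\max\{i,2\}$. If it reports "outside", put $j=2$. In both cases the mass of $S$ falls by a factor of at least $j$, and the probe costs at most $1+2j\le2.5j$.

For integers $2\le j\le\alpha$ we have $j/\log_2j\le1.06\,\alpha/\log_2\alpha$. The cost is thus at most $3\alpha\log_2j/\log_2\alpha$. Since $t$ stays in $S$, the values $\log_2j\ge1$ sum to at most $\Lambda$. The final probe costs at most $\alpha+1$. □

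*Proof of Theorem 6.2.* The worst-case bound and the bound per insertion follow from Claim 4, Lemma 6.1 and $w(t)\ge1/\alpha$.

For the last bound, let $(u,c)$ be an edge on the path from the root to $t$. If $c$ is the designated child, put $R_u=0$. Otherwise let $R_u$ count the other undesignated children $c'$ with $Z_{c'}\ge Z_c$.

In the latter case, (2) gives $\mathbb EZ_c\ge\gamma\sqrt{|c|}$ and $\mathbb EZ_{c'}\le0$. Applying Hoeffding's inequality to both scores at the threshold $\gamma\sqrt{|c|}/2$ gives
$$\mathbb ER_u\le2d_u\,e^{-\gamma^2|c|/2}.$$
Here we view $u$ as a node of $H^*$, so that $\deg(u)\le d_u$.

Child $c$ has position at most $2+R_u$ in the score order, so a probe at $u$ costs at most $5+2R_u$. No node is probed twice in one insertion. The insertion therefore costs at most
$$5\Lambda+2+\deg(t)\,\mathbf 1[\text{child mode}]+2\sum_{(u,c)}R_u.\tag{3}$$
Moreover, $\ln(1/w(t))\le\sum_{(u,c)}\ln^+(d_u/|c|)$.

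We now sum over all insertions. The records of $c$ are exactly the inserted records in one child $c^*$ of $u$ in $H^*$, and $v$ also belongs to $c^*$. For a fixed edge $(u,c^*)$ of $H^*$, each value $j=|c|\ge1$ therefore occurs at most once during the run. It follows that
$$\sum_{\text{insertions}}\ln\frac1{w(t)}\le\sum_ud_u\sum_{j=1}^{d_u}\ln\frac{d_u}j\le\sum_ud_u^2$$
and
$$\sum_{\text{insertions}}\ \sum_{(u,c)}\mathbb ER_u\le\sum_u2d_u^2\sum_{j\ge1}e^{-\gamma^2j/2}\le\frac4{\gamma^2}\sum_ud_u^2.$$
Each insertion in child mode increases $\deg(t)$, so the corresponding terms of (3) sum to at most $\sum_ud_u^2$. Lemma 6.1 and (3) now give the bound. □

### A.3 Extensions

*Proof of Theorem 6.7.* A corrupted record costs $O(\alpha\log_\alpha n)$ queries, by Claim 4 and $\Lambda\le\log_2(10n)$.

Condition on $v$ being uncorrupted, and consider a match of $t$ at a scale $g\in(\gamma/2,\gamma]$. On each pair containing a corrupted record, replace $\chi$ by the value in $\{0,1\}$ least favourable to $t$. This can only hurt $t$, and the resulting variables are independent. Their means differ from the uncorrupted means by at most $2p\le g/4$.

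Each term of (1) thus retains a margin of $g/4$, and Claim 1 holds with exponent $-g^2\delta(t,y)/16$. The proof of Lemma 6.1 is otherwise unchanged, and Claim 4 applies. □

*Proof of Theorem 6.8.* Whenever an insertion creates a node whose two children are records, label it with one equality query. Every other new node has an internal child and is a type.

No internal node of $H^*$ lies strictly below an entity. So if $t$ is in the subtree of an entity $u$, then $t=u$, and the first child test reveals the mode. We stop the probe there, at a cost of at most 2.

All proper ancestors of $t$ are therefore types. The bound on $w(t)$, Claim 4 and the sums in Appendix A.2 then involve only the degrees of types. Claims 1–3 do not use a degree bound. □

### A.4 Low Noise

Here $\sigma=1$ and $\Delta>0$. Thus $\rho>\sqrt{\ln n}$ and $2\eta<\rho/2$. Let $\xi_{ab}$ be the noise in $s(a,b)$, and call the pair *bad* if $|\xi_{ab}|>\eta$. Pairs are bad independently, each with probability at most $n^{-\varepsilon^2/2}$.

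**Claim 5.** *With probability $1-o(1)$, the following hold.*

(i) *Let $P$ be a node with at least $L/2$ records, or the set of the first $L$ records of a big node. Every record forms bad pairs with at most $|P|/10$ records of $P$.*

(ii) *Every set of $k\ge L$ records contains at most $k^2/100$ bad pairs.*

*Proof.* In (i) there are at most $4n^2$ choices of a set and a record. Each fails with probability at most $(2n^{-\varepsilon^2/20})^{|P|}=O_\varepsilon(n^{-10})$. Part (ii) fails with probability at most
$$\sum_{k\ge L}n^k\,2^{k^2}n^{-\varepsilon^2k^2/200}\le\sum_{k\ge L}(2^L/n)^k=o(1).\qquad\square$$

**Claim 6.** *Assume (i) and (ii), and let $u$ be a big node of depth $d$. Then $|m_u-\mu_d|\le\eta$, and `Screen` accepts exactly the big children of $u$.*

*Proof.* By (i), each record has at most $|u|/10$ similarities in $u$ below $\mu_d-\eta$. So $m_u\ge\mu_d-\eta$. A record in a smallest child has lca $u$ with at least $|u|/2$ records, and at least $0.4|u|$ of these pairs are not bad. So $m_u\le\mu_d+\eta$.

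Consequently, a pair that is not bad is adjacent exactly when it lies in one child. By (i), each big child is stable, and it is the set formed from its first $L$ records.

Conversely, let $C$ be stable and put $k=|C|$. It contains at least $0.9k^2$ ordered adjacent pairs, of which at most $0.02k^2$ are bad. Thus $\sum_c|C\cap c|^2\ge0.88k^2$, and some child $c$ has $|C\cap c|\ge0.88k$.

Each record of $c\setminus C$ then forms at least $0.78k$ bad pairs with $C$. If there were $\lceil k/10\rceil$ such records, a set of at most $2k$ records would contain at least $0.078k^2$ bad pairs, contradicting (ii). Hence $L/2\le|c|\le1.1k$, and (i) applies to $c$.

A record of $c$ is therefore adjacent to at least $0.88k-0.11k$ records of $C$. A record of $u\setminus c$ is adjacent to at most $0.11k+0.12k$ of them. Stability now forces $C=c$. □

*Proof of Theorem 6.3.* We show that, with probability $1-o(1)$, all decisions are correct and the cost is at most a random variable $X$ with
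$$\mathbb EX=O_\varepsilon\big(1+n\alpha\,e^{-(\Delta-3\eta)_+^2/2}\big).\tag{4}$$
All pairs and triplets counted below are those of a correct run, so they are determined by $H^*$. The big nodes are found by Claims 5 and 6.

*Case $\alpha=2$.* There are $O(nL^2)$ triplets to decide. Suppose the true answer to one is $c$. Then $s(a,b)-s(a,c)$ and $s(a,b)-s(b,c)$ have mean at least $\rho$ and variance 2. The true answer is implausible with probability at most $2\bar\Phi(A+\eta)=o(1/n)$. Each false answer is plausible with probability at most $\bar\Phi(\sqrt2\rho-A-\eta)=\bar\Phi(\Delta-\eta)$. This gives correctness and (4).

*Case $\alpha\ge3$.* At most $L$ depths have no big node. They cost at most $L^5$ queries for estimation, and each of their estimates has an $N(0,1/L)$ error. With probability $1-o(1)$, we therefore have $|\hat\mu_d-\mu_d|\le\eta$ for all estimates used.

A record is loose in at most $L$ nodes, and a node has at most $\alpha L$ loose records. So at most $n\alpha L^2$ decisions concern pairs in different children, and at most $nL^2$ concern pairs in the same child.

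An error in a decision of the first kind requires $\xi_{ab}>B+\eta$. An error in one of the second kind requires $\xi_{ab}<-A-\eta$. By a union bound, the probability of any such event is at most $2L^2e^{-\eta^2/2}=o(1)$.

Put $\rho'=\rho-3\eta$. Reaching rule 3 requires $\xi_{ab}\ge\rho'-A$ for the first kind and $-\xi_{ab}\ge\rho'-B$ for the second. The expected number of these events is at most
$$L^2\Big(e^{(B^2-(\rho'-A)_+^2)/2}+e^{(A^2-(\rho'-B)_+^2)/2}\Big).$$
If $\rho'\ge A+B$, both exponentials are at most 1. Otherwise the second is at most the first, because $(\rho'-A)_+^2-(\rho'-B)_+^2$ is nondecreasing in $\rho'$ and equals $B^2-A^2$ at $\rho'=A+B$. The first exponential equals $n\alpha e^{-(\Delta-3\eta)_+^2/2}$, and rule 3 costs at most $L$ queries. This proves (4).

Finally, if $\Delta>3\sqrt{\ln n}$, then (4) is $O_\varepsilon(1)$. Otherwise
$$(\Delta-3\eta)_+^2\ge\Delta^2-6\eta\Delta\ge\Delta^2-18\varepsilon\ln n.$$
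In both cases $\mathbb EX=O_\varepsilon\big(n^{9\varepsilon}(1+n\alpha e^{-\Delta^2/2})\big)$, and Markov's inequality gives the query bound. The running time is dominated by the enumeration of $L$-subsets. □

### A.5 Hardness

**Algorithms that never err.** Suppose $d_u\ge3$, and take two children of $u$. Placing them under a new common parent changes only the triplets that meet both of them and a third child. A set of queries that determines $H^*$ must contain such a triplet, and one triplet serves at most three pairs of children. Every record must also occur in some query. Binary nodes contribute at most $4n$ to $\sum_ud_u^2$, so $\Omega(\sum_ud_u^2)$ queries are needed.

**Local changes.** From now on take $\sigma=1$ and $\mu_d=d\rho$. Put $\nu=\kappa\rho$. We construct a random hierarchy with many nearby alternatives, and show that a successful algorithm must eliminate most of their posterior mass.

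**Claim 7.** *There are a distribution $P$ on hierarchies of degree at most $\alpha$, a number $\theta\ge1/(100\alpha)$, and for each $H$ a family of distinct alternatives $H^e\neq H$, $e\in E(H)$, such that:*

(a) *$P(H^e)=\theta P(H)$;*

(b) *the changes in the vector of mean similarities from $H$ to the $H^e$ are mutually orthogonal, each of norm $\nu$;*

(c) *each query distinguishes $H$ from at most three of the $H^e$;*

(d) *$|E(H)|\ge n\alpha/12$ with probability at least $0.96$.*

*Proof.* Split the records into as many fixed blocks of size $\max\{\alpha,3\}$ as possible. Join the blocks and any leftover records by a fixed binary tree.

For $\alpha=2$, give each block an independent uniformly random binary tree. Order the three possible trees cyclically, and let $H^e$ advance block $e$ by one step. One mean rises by $\rho$ and another falls by $\rho$. Properties (a)–(d) hold with $\theta=1$, since there are at least $n/6$ blocks.

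For $\alpha\ge3$, put $\theta=1/(100\alpha)$. Choose a matching $M$ of within-block pairs with probability proportional to $\theta^{|M|}$. The children of a block are its matched pairs and its unmatched records. Let $E(H)$ consist of the within-block pairs disjoint from all pairs of $M$, and let $H^e$ add $e$ to $M$. This changes the lca depth of $e$ alone, by one, which gives (a)–(c).

There are $\lfloor n/\alpha\rfloor\binom\alpha2\ge n\alpha/6$ within-block pairs. Each is in $M$ with probability at most $\theta$, so each is missing from $E(H)$ with probability at most $2\alpha\theta=1/50$. Markov's inequality gives (d). □

Fix a deterministic algorithm, and draw $H\sim P$ and then the similarities $s$. Let $f_H$ be the density of $s$ given $H$. Let $U\subseteq E(H)$ index the alternatives that no query of the run distinguishes from $H$. Define
$$Y=\theta\sum_{e\in U}\frac{f_{H^e}(s)}{f_H(s)}.$$

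**Claim 8.** $\Pr[\text{success and }Y\ge10]\le0.1$.

*Proof.* Fix $s$. If the algorithm succeeds on $H$ and $e\in U$, then it also outputs $H$ when the truth is $H^e$. So the map $(H,e)\mapsto H^e$ is injective on such pairs. By (a),
$$\mathbb E[Y\mathbf 1_{\text{success}}]=\int\sum_{H\text{ successful}}\ \sum_{e\in U}P(H^e)f_{H^e}(s)\,ds\le1.$$
Markov's inequality gives the claim. □

*Proof of Lemma 6.4.* Put $\tau=(\nu-A+1)_+=(\Delta+1)_+$ and $N=n\alpha\bar\Phi(\tau)/12$. The lemma is trivial if $N<40$. Otherwise $\tau\le\sqrt2A$. By averaging over the algorithm's coins, it suffices to show that a deterministic algorithm with at most $N/12$ queries succeeds with probability below $1/2$ under $P$.

By (b), given $H$ we have $f_{H^e}(s)/f_H(s)=e^{\nu\zeta_e-\nu^2/2}$ for independent standard normal variables $\zeta_e$. Suppose the event in (d) holds. By Chebyshev's inequality, with probability at least $1-4/N\ge0.9$ there are at least $N/2$ alternatives with $\zeta_e\ge\tau$.

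By (c), at least $N/4$ of these remain in $U$, however the queries are chosen. Since $0\le\nu-\tau\le A-1$,
$$Y\ge\frac{N\theta}4e^{\nu\tau-\nu^2/2}\ge\frac{n\,e^{-(\nu-\tau)^2/2}}{14400(1+\tau)}\ge\frac{e^{A-1/2}}{14400(1+\sqrt2A)}\ge10$$
for large $n$. By Claim 8, the success probability is at most $0.04+0.1+0.1<1/2$. □

**High noise.** Let $m=\alpha^h$ with $h\ge4$, and let $K=m(h-1)\ge48$.

**Claim 9.** *Without similarities, an algorithm with at most $\alpha K/100$ queries recovers a uniformly labelled complete $\alpha$-ary tree of height $h$ with probability less than $1/100$.*

*Proof.* We may assume the algorithm is deterministic. Since $\alpha!\le\alpha^{\alpha-1}$ and $m\le K/3$, the number of labelled trees is
$$\frac{m!}{(\alpha!)^{(m-1)/(\alpha-1)}}\ge\Big(\frac m{e\alpha}\Big)^m=\alpha^Ke^{-m}\ge(0.7\alpha)^K.$$
The number of trees recovered is at most the number of transcripts. Let $k=\lfloor\alpha K/100\rfloor$. For $\alpha\le10$ there are at most $4^k\le4^{K/10}$ transcripts, so the success probability is at most $0.83^K$.

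For $\alpha>10$, simulate a triplet query by finding the lca depths of its three pairs. For each pair, ask for $i=1,\dots,h-1$ whether the two records share their depth-$i$ ancestor, stopping at the first "no". Skip a question if "yes" follows by transitivity from earlier answers for the same $i$.

The "yes" answers for each $i$ form a forest on the records. There are thus at most $K$ answers "yes" and at most $3k$ answers "no". A binary decision tree with these limits has at most $\binom{K+3k}{K}\le\big(e(1+0.03\alpha)\big)^K$ leaves. The success probability is therefore at most $0.51^K$. □

*Proof of Lemma 6.5.* Form $b=\lfloor n/m\rfloor$ fixed blocks of $m$ records, and join them and the leftovers by a fixed binary tree. Give each block an independent random tree as in Claim 9. That tree affects only the similarities and triplets lying entirely inside its block.

Consider an algorithm with budget $\beta$ and success probability at least $1/2$. Some block receives at most $\beta/b$ internal queries in expectation. With probability at least $1/4$, this block is recovered using at most $4\beta/b$ internal queries.

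Let $d$ be the depth of this block's root. Replace its internal similarities by independent $N(d\rho,1)$ values. For any tree in the block, this shifts the mean vector by at most
$$\rho hm\le\rho m^2\le1/m\le1/16$$
in Euclidean norm. The total variation distance between the two Gaussian laws is at most half of this, hence at most $1/32$.

After the replacement, all similarities and all other blocks can be sampled without knowing the tree of this block. We obtain an algorithm without similarities that recovers the block with probability at least $1/5$, using at most $4\beta/b$ queries. Claim 9 gives $4\beta/b>\alpha m(h-1)/100$. Since $bm\ge n/2$, we conclude that $\beta\ge n\alpha(h-1)/800$. □
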